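# Online Caching of Layered Data Objects: Tight Randomized Bounds for Equal-Size Layers

Claude

*Autonomous unpublished manuscript*

In a layered representation, version $v$ of a data object consists of its first $v$ layers, and a request is a hit only if all of them are cached. This paper asks how the number of layers affects the best worst-case guarantee of an online policy when each missed request counts once, as it does in the hit rate. We consider randomized policies facing an oblivious adversary. The online and offline caches have the same capacity, and a miss may load the requested version or any higher one.

For $V$ unit-size layers, capacity $B\ge V$ and a large enough catalog, we show that the optimal competitive ratio is $\Theta(V\ln(eB/V^2))$ for $V\le\sqrt B$ and $\Theta(\sqrt B)$ for larger $V$. Both expressions have the order of $\ln P$, where $P$ counts the integer partitions that describe cache states up to renaming of objects. We prove an $O(\ln P)$ upper bound for arbitrary layer sizes, provided each object fits in the cache. It is tight for large catalogs whenever layer $l$ has size $l^n$, for a fixed $n\ge0$.

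## 1 INTRODUCTION

***Layered representations.*** Scalable video, progressive meshes and zoomable maps encode an object as a base layer followed by refinements. A cache can then free space by lowering the quality of an object without discarding it. Bari, de Veciana and Kesidis [3] adapted LRU, LFU and Belady's rule to such objects. Under independent requests, they found that adding versions can raise or lower the hit rate of Layered LRU (LLRU), depending on sizes and popularities.

***The cost of additional layers.*** That finding concerns one policy and one request model. We ask whether layers make caching harder for *every* online policy, and by how much. With a single unit-size layer, the best randomized policy incurs $\Theta(\ln B)$ times the misses of the offline optimum [10]. How does this factor grow with the number of layers?

***Why the hit rate matters.*** A request that lacks one layer costs as much as a request that lacks all of them. An offline policy can therefore admit $k$ layers with one miss, and make room by trimming one layer from each of $k$ other objects. An online policy pays for each wrong guess about which objects to trim. This effect grows with $k$, but it is limited by the number of large objects that fit in the cache. We determine the resulting tradeoff.

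### 1.1 Related work

***Paging and objects of different sizes.*** For paging, the optimal ratio is $B$ for deterministic policies [12] and $\Theta(\ln B)$ for randomized ones [10]. The logarithmic bound extends to indivisible objects of different sizes [1, 2].

***Paying per layer.*** Dallot et al. [8] study unit-size items with dependencies, which include chains of layers. They obtain ratio $2H_B$, where $H_B$ is the $B$th harmonic number, when each loaded item is charged separately. Wu, Silwal and Zhang [13] prove logarithmic bounds for token-level prefix caching. One miss loads at most $V$ layers, so [8] gives $O(V\ln B)$ for our metric with unit layers. To our knowledge, this and the $\Omega(\ln B)$ paging bound were the best randomized bounds available.

***Paying per fetch.*** The closest model is block-aware caching, due to Beckmann, Gibbons and McGuffey [4], in which any subset of a block is loaded at unit cost. For blocks of size $\beta$, Coester et al. [7] prove a randomized lower bound of $\Omega(\beta+\ln B)$ and note the upper bound $O(\beta\ln B)$. Their requests may name any item of a block, whereas ours name prefixes. Our results show that for prefixes the linear dependence stops at $\sqrt B$. Davis, Edmonds and Impagliazzo [9] count reallocations of a shared resource, and obtain guarantees when the online pool is enlarged.

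***Techniques.*** Our policy draws on expert tracking [11] and its use in paging [5], on knapsack-cover inequalities [6], and on rounding by size classes [1, 2]. The new ingredient is a tracking rule built from Euler's product for integer partitions. Our lower bounds extend the harmonic-sum argument of [10].

### 1.2 Paper contributions and organization

First, for arbitrary layer sizes such that each object fits in the cache, we give a randomized policy with ratio $O(\ln P)$, where $P$ is the number of cache shapes defined in Section 2.4.

Second, for large catalogs we prove a matching lower bound for equal layers. It extends to the size profiles $l^n$ of [3, Section 3.5], for each fixed $n\ge0$. For equal layers, the ratio grows from $\Theta(\ln B)$ to $\Theta(\sqrt B)$ and then stays at that order.

Third, we show that the $O(\sqrt B)$ guarantee needs both randomization and the loading of unrequested layers, and that bypassing does not change our bounds.

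Section 2 gives the model, the policy and the theorems. Section 3 discusses their consequences, and Section 4 concludes. The proofs are in the Appendix.

## 2 SYSTEM MODEL AND ANALYSIS

### 2.1 Model for cache and data objects

The cache has capacity $B$, and the catalog $\mathcal D$ is finite. Object $d$ has $V$ layers, with positive sizes $\delta(d,1),\dots,\delta(d,V)$. Its version $v$ has size $s(d,v)=\sum_{l\le v}\delta(d,l)$. Throughout, we assume $s(d,V)\le B$.

Let $L_d=\{0,s(d,1),\dots,s(d,V)\}$. A cache state assigns to each object a cached size $x_d\in L_d$, with $\sum_d x_d\le B$. The cache starts empty.

### 2.2 Caching policies

A request $(d,v)$ is a hit if $x_d\ge s(d,v)$, and then the state does not change. Otherwise it is a miss. The policy must then load some version $v'\ge v$ of $d$, and it may drop top layers of any other objects. We call the choice $v'>v$ *loading ahead*.

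### 2.3 Performance metric

Let $\mathrm{OPT}$ be the least number of misses with which a given request sequence can be served. An online policy is $c$-competitive if, on every sequence fixed in advance, its expected number of misses is at most $c\cdot\mathrm{OPT}$ plus a constant independent of the sequence. Let $R$ be the infimum of such $c$ over randomized online policies.

Layered Belady [3] need not attain $\mathrm{OPT}$, even with unit layers. For $B=4$ and the requests
$$(a,1),(b,1),(c,2),(e,2),(c,2),(a,1),(b,1),$$
it evicts $a$ and $b$ at the fourth request and misses six times. Evicting $c$, and then $e$, gives five misses.

### 2.4 Cache shapes

Define
$$P=\max_{d\in\mathcal D}\ \Big|\Big\{a\in\mathbb Z_{\ge0}^V:\ \sum_{v=1}^V a_v\,s(d,v)\le B\Big\}\Big| .$$
Note that $P\ge V+1\ge2$. Suppose all objects have the same layer sizes. Reading $a_v$ as the number of objects cached in version $v$, we see that $P$ counts the states of a cache with a large catalog, up to renaming of objects. For unit layers, $P$ is the number of integer partitions with sum at most $B$ and parts at most $V$.

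### 2.5 The Layered Erosion policy

The policy keeps a deterministic estimate of the offline cache, rounds it to a random target, and follows that target lazily. Its parameters are
$$\theta=\frac{\ln(2P^2)}{B},\qquad A=5\theta B,\qquad \varepsilon=\frac1{80}.$$

*2.5.1 The estimate.* Each object $e$ has a probability distribution $\mu_e$ on $L_e$ and a *reference size* $y_e\in L_e$. Initially $\mu_e$ is concentrated at $0$ and $y_e=0$. We write $\mu_e[<y]$ for the mass below $y$, and similarly $\mu_e[\le y]$.

Let the current request be $(d,v)$, and put $s=s(d,v)$. There are three operations.

- **Correct** applies if $p=\mu_d[<s]$ is positive. With $U$ uniform on $\{s(d,v),\dots,s(d,V)\}$, set
$$\mu_d(x)\leftarrow\frac{\mu_d(x)\mathbf 1\{x\ge s\}+(p/2)\,U(x)}{1-p/2}.$$
This counts as $p$ units of *work*.

- **Shrink** applies if $\Delta=\sum_e y_e-B$ is positive and $G<1/4$, where
$$g_e(x)=\min\Big\{1,\frac{(y_e-x)^+}{\Delta}\Big\},\qquad G=\sum_e\sum_x\mu_e(x)g_e(x).$$
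For every $e$, multiply $\mu_e(x)$ by $2^{g_e(x)}$ and renormalize. This counts as one unit of work.

- **Erode** replaces every $\mu_e$ by the law of the endpoint of the following walk, started from $\mu_e$. At size $x$, the walk stops with probability $e^{-\theta x}$. Otherwise it moves to the next lower size in $L_e$ and repeats. This counts as no work.

After each operation, we check for every $e$ that
$$\mu_e[<y_e]\le2\varepsilon\qquad\text{and}\qquad\mu_e[\le y_e]\ge\varepsilon/2. \tag{1}$$
If (1) fails, we *reset* $y_e$ to the least $y\in L_e$ with $\mu_e[\le y]\ge\varepsilon$.

On every request, hit or miss, we apply Correct and Shrink until neither applies, giving priority to Correct. Whenever the work since the last Erode (or the start) reaches $A$, we apply Erode at once and then continue.

*2.5.2 The target.* A *cut* is a pair $(e,i)$ with $i\in\mathbb Z$. It stands for taking $2^i$ off the reference size of $e$. Once the operations for a request have ended, give each cut the weight
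$$u(e,i)=40\,\mu_e\{x:\ 2^i\le y_e-x<2^{i+1}\}.$$
By (1), $\sum_i u(e,i)\le1$. Only finitely many cuts can ever have positive weight. List them in a fixed order of nonincreasing $i$, and let $w$ be the first unit of mass of $u$ in this order:
$$w_k=\min\{1,u_1+\dots+u_k\}-\min\{1,u_1+\dots+u_{k-1}\}.$$

Using the standard rounding in Lemma 6, we maintain for each $i$ a random set $S_i$ of cuts with marginals $u(\cdot,i)$. We also maintain a random set $S_*$ with marginals $w$. A cut is *selected* if it lies in one of these sets. The target is
$$z_e=y_e-\max\{2^i:(e,i)\text{ is selected}\},\qquad \max\emptyset=0 .$$

*2.5.3 The cache.* On a miss for $d$, set $x_d$ to the largest size in $L_d$ that is at most $z_d$. Round down in the same way every other $x_e$ that exceeds $z_e$.

### 2.6 Competitive ratio

Theorem 1 (Arbitrary layer sizes). *There is an absolute constant $C$ with the following property. For every catalog whose objects each fit in the cache, Layered Erosion is a valid online policy, and its expected number of misses on any request sequence is at most $C\ln P\cdot\mathrm{OPT}$.*

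Proof. See Appendix A.1. □

The idea is that one offline miss pays for all later trimming of the object it loads. However the offline policy spreads that trimming over time, its cost to the estimate telescopes to at most
$$\Phi=\max_d\ \ln\prod_{v=1}^V\frac1{1-e^{-\theta s(d,v)}}. \tag{2}$$
This product is the generating function of cache shapes.

Theorem 2 (Lower bound for equal layers). *Let all layers have size $1$, let $B\ge V$ be an integer, and let $|\mathcal D|>B$. For every integer $1\le k\le\min\{V,\sqrt B\}$,*
$$R\ \ge\ k\,\big(H_{\lceil B/k\rceil}-H_k\big).$$
*The bound holds even if the offline policy never loads ahead.*

Proof. See Appendix A.2. □

Theorem 3 (Tight bounds). *Fix $n\ge0$. Let $\delta(d,l)=l^n$ for all $d$ and $l$, with $s(d,V)\le B$ and $|\mathcal D|\ge3B$. Put $K=\min\{V,B^{1/(n+2)}\}$. Then, with constants depending only on $n$,*
$$R=\Theta(\ln P)=\Theta\Big(K\ln\frac{eB}{K^{n+2}}\Big).$$
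*In particular, for unit layers,*
$$R=\begin{cases}\Theta\big(V\ln(eB/V^2)\big), & 1\le V\le\sqrt B,\\[2pt] \Theta(\sqrt B), & \sqrt B\le V\le B.\end{cases}$$

Proof. See Appendix A.3. □

## 3 CONSEQUENCES OF THE BOUNDS

In this section the catalog is large enough for Theorem 3 to apply.

### 3.1 How much do additional versions cost?

**Setting.** As in [3, Section 3.5], each object has total size $1$ and is split into $V$ layers with sizes proportional to $l^n$. We fix $n\ge0$. The cache has room for $M\ge1$ whole objects, so $B=\Theta(MV^{n+1})$ in the units of Theorem 3.

**Results discussion.** For $V\le M$, the ratio is $\Theta(V\ln(eM/V))$. In this range the size profile affects only the constants, and the ratio is at least linear in the number of versions. For $V\ge M$, the ratio is $\Theta\big((MV^{n+1})^{1/(n+2)}\big)$, which is $\Theta(\sqrt{MV})$ for equal layers. Growth thus becomes sublinear once an object has more layers than the cache has room for whole objects.

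### 3.2 What causes the polynomial ratio?

**Setting.** Take unit layers, an integer $B$, and $V\ge\sqrt B$. We change either the representation or the metric.

**Results discussion.** If versions are stored as separate files, the ratio for missed requests is $O(\ln B)$ [2]. If they are layered but every loaded layer is charged, the ratio is again $O(\ln B)$ [8]. The ratio $\Theta(\sqrt B)$ arises from combining layers with the hit-rate metric. Each ratio is measured against the optimum of its own model, so this does not mean that separate files give fewer misses.

### 3.3 Are randomization and loading ahead necessary?

**Setting.** Take unit layers and an integer $B$. We restrict the online policy and leave the offline policy unrestricted.

**Results discussion.** Requests for version 1 alone form a paging instance. Every deterministic policy, including LLRU, therefore has ratio at least $B$ [12].

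Now take a randomized policy that never loads ahead. Repeatedly choose one of $2B$ objects uniformly, and request its versions $1,\dots,V$ in order. With probability at least $1/2$ the object is absent, and then the policy misses $V$ times. An offline policy misses at most once per repetition, so the ratio is at least $V/2$. For $V=B$, either restriction thus forces ratio $\Omega(B)$, while Layered Erosion achieves $O(\sqrt B)$.

### 3.4 Does bypassing help?

**Setting.** After a miss for $d$, both the online and the offline policy may choose any $x_d\in L_d$, even one below the requested size. The miss still counts.

Proposition 4. *The bounds of Theorems 1–3 hold with bypassing, under the same assumptions, with a modified policy in Theorem 1.*

Proof. See Appendix A.4. □

**Results discussion.** Admission control does not change the order of the ratio in Theorem 3.

## 4 CONCLUSION

For equal layers, and for layer sizes $l^n$ with fixed $n\ge0$, the optimal randomized ratio on a large catalog has the order of the logarithm of the number of cache shapes. The upper bound holds for all layer sizes such that each object fits in the cache. Some assumption is needed for tightness: if every version is larger than $B/2$, always loading the whole object is optimal, although $P=V+1$. Determining the ratio for every size profile remains open. Our constant is large, and we make no claim about running time, so a practical policy with the same guarantee would also be of interest.

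## APPENDIX

We begin with three lemmas.

Lemma 5 (Lazy following). *Let $z^0=0,z^1,z^2,\dots$ be nonnegative vectors, each with sum at most $B$, such that $z^t_d\ge s(d,v)$ when request $t$ is $(d,v)$. Then the rule of Section 2.5.3 is valid, and its number of misses is at most the number of pairs $(t,e)$ with $z^t_e>z^{t-1}_e$.*

Proof. After a miss at time $t$, the state is at most $z^t$ and contains the requested version. So the rule is valid.

Consider a miss on $(d,v)$ at time $t$. Let $t'$ be the time of the previous miss on $d$, or $0$ if there is none. Just before $t$, the size $x_d$ is the rounding of $z_d^\tau$ for some $\tau\in[t',t)$. Since $x_d<s(d,v)$ and $s(d,v)\in L_d$, we have $z^\tau_d<s(d,v)\le z^t_d$. Hence $z_d$ increased during $(t',t]$. For each $d$, these intervals are disjoint. □

The next lemma is standard in randomized paging; see [2, 5].

Lemma 6 (Rounding). *Let $I$ be finite, and let $u^0=0,u^1,\dots\in[0,1]^I$ arrive online. One can maintain random sets $S^t\subseteq I$ with marginals $u^t$, such that $|S^t|$ is the floor or ceiling of $\|u^t\|_1$ and*
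$$\mathbb E|S^{t-1}\setminus S^t|\le2\|u^t-u^{t-1}\|_1 .$$

Proof. Represent the randomness by a uniform point of $[0,1]$. Split each change into steps that alter one coordinate, by $\eta$ say, and keep $\|u\|_1$ in an interval $[m,m+1]$ with $m$ an integer. Before such a step, all sets have size $m$ or $m+1$.

Add or remove the relevant element on outcomes of measure $\eta$. An addition creates sets of size $m+2$ on measure at most $\eta$. The mean size is at most $m+1$, so sets of size $m$ have at least the same measure. Pair each oversized set with a set of size $m$, and move to the smaller set an element that it lacks. After a removal, pair sets of size $m-1$ with sets of size $m+1$ in the same way.

These transfers preserve the marginals and restore the sizes. The step removes at most $2\eta$ elements in expectation. □

Lemma 7. *For $\theta=\ln(2P^2)/B$, the quantity in (2) satisfies $\Phi\le\ln(2P)$.*

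Proof. Fix $d$. The product in (2) is the sum of $e^{-\theta\sigma}$ over all multisets of version sizes of $d$, where $\sigma$ is the total of the multiset.

Pack a multiset with $\sigma\le jB$ into bins of capacity $B$, opening a new bin only when the next element does not fit in the current one. Any two consecutive bins hold more than $B$, so at most $2j-1$ bins are used. There are therefore at most $P^{2j-1}$ such multisets. Grouping by the least such $j\ge1$ bounds the product by
$$\sum_{j\ge1}P^{2j-1}(2P^2)^{-(j-1)}=2P.\qquad\square$$

### A.1 Proof of Theorem 1

Let $W$ be the total work. We show that $W=O(\ln P)\,\mathrm{OPT}$, that the target is feasible, and that the expected number of misses is $O(W)$.

***Step 1: bounding the work.*** Define
$$\varphi_e(x)=-\sum_{x'\in L_e,\ 0<x'\le x}\ln(1-e^{-\theta x'}),$$
so that $0\le\varphi_e\le\Phi$. The walk in Erode, started at $x$, ends at $x'\le x$ with probability
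$$Q_e(x,x')=\exp\big(-\theta x'-\varphi_e(x)+\varphi_e(x')\big). \tag{3}$$

Fix an optimal offline policy, with state $x^*$. On each request, let it move before our operations begin. The Erode operations divide the resulting sequence of events into *epochs*, each with work less than $A+1$. Call an epoch *quiet* if it contains no offline miss. At most $\mathrm{OPT}$ epochs are not quiet.

For the analysis, we keep a vector $c$ with $c_e\in L_e$, initially zero. It changes in two ways:

- At a Correct with $c_d<s$, set $c_d=x^*_d$. Call this a *jump*.
- At an Erode, replace every $c_e$ by $\min\{c_e,x^*_e\}$.

This vector has two properties.

(a) *There are at most $\mathrm{OPT}$ jumps.* Initially, and after each jump of $c_d$, we have $c_d\ge x^*_d$. This persists until the next offline miss on $d$, since $x^*_d$ cannot increase before then. While it holds, $c_d$ cannot jump, because $x^*_d\ge s$ during a request for $d$.

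(b) *In a quiet epoch, $\sum_e c_e\le B$.* At the start of the epoch $c\le x^*$. The state $x^*$ stays constant, and jumps preserve the inequality.

Consider the potential
$$\Psi=\sum_e\big(-\ln\mu_e(c_e)+\varphi_e(c_e)\big).$$
It is nonnegative and starts at zero. The following bounds on its changes also show that it stays finite.

*Correct.* Without a jump, $\mu_d(c_d)$ grows by a factor of at least $1/(1-p/2)$, so $\Psi$ falls by at least $p/2$. With a jump, the old value of $\mu_d(c_d)$ is at most $p$, and the new value is at least $p/\big(2V(1-p/2)\big)$. So $\Psi$ changes by at most $-p/2+\ln(2V)+\Phi$.

*Shrink.* Since $2^g\le1+g$ on $[0,1]$, the logarithms of the normalizing constants sum to at most $G<1/4$. Hence $\Psi$ changes by at most
$$\tfrac14-\ln2\cdot\sum_e g_e(c_e).$$
This is always at most $1/4$. In a quiet epoch, (b) gives $\sum_e(y_e-c_e)^+\ge\Delta$, and hence $\sum_eg_e(c_e)\ge1$. The change is then at most $1/4-\ln2<-2/5$.

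*Erode.* Let primes denote new values. We have $\mu'_e(c'_e)\ge\mu_e(c_e)Q_e(c_e,c'_e)$. By (3), $\Psi$ rises by at most $\theta\sum_ec'_e\le\theta B$. There are at most $W/A$ erosions, so together they add at most $W/5$.

Summing over any finite initial sequence of operations gives
$$0\le-\tfrac25W+\tfrac15W+\big(A+1+\Phi+\ln(2V)\big)\,\mathrm{OPT}.$$
Here $(A+1)\,\mathrm{OPT}$ covers the Shrink operations in epochs that are not quiet. By Lemma 7 and $P\ge V+1$,
$$W\le105\ln P\cdot\mathrm{OPT}. \tag{4}$$

In particular, there are finitely many Shrink and Erode operations. Within a request, Correct can become applicable again only after an Erode. So the operations for every request terminate.

***Step 2: the target is feasible.*** A selected cut $(e,i)$ has positive weight, so $\mu_e$ has mass at or below $y_e-2^i$. By (1), it also has mass at or below $y_e$. Hence $z_e$ is at least the smallest point of the support of $\mu_e$. This gives $z\ge0$. It also gives $z_d\ge s$ for the requested object, since Correct no longer applies.

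If $\Delta\le0$, then $\sum_ez_e\le B$. Suppose $\Delta>0$, so that $G\ge1/4$. Choose $j\in\mathbb Z$ with $\Delta\le2^j<2\Delta$, and put $M_i=\sum_eu(e,i)$.

If $\sum_{i\ge j}M_i\ge1$, then $w$ has total mass $1$ and is supported on cuts with $i\ge j$. So $S_*$ contains a cut of size at least $\Delta$, which suffices.

Otherwise,
$$10\le40G\le\sum_{i\ge j}M_i+\frac2\Delta\sum_{i<j}2^iM_i$$
gives $\sum_{i<j}2^iM_i>\frac92\Delta$. Since $|S_i|\ge M_i-1$,
$$\sum_{i<j}2^i|S_i|>\tfrac92\Delta-2^j>2\Delta .$$
The cuts of one object in the sets $S_i$ have distinct powers of two as their sizes, so the largest is at least half their sum. Therefore $\sum_e(y_e-z_e)\ge\Delta$, that is, $\sum_ez_e\le B$.

***Step 3: bounding the misses.*** We first show that $\sum_ey_e\le3B$ at all times. At the end of a request with $\Delta>0$, (1) gives
$$\Delta/4\le G\Delta\le2\varepsilon\sum_ey_e=(B+\Delta)/40 .$$
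So $\sum_ey_e\le2B$ between requests. Shrink and Erode never decrease $\mu_e[\le y]$, for any $e$ and $y$: Shrink reweights by a nonincreasing function, and Erode moves mass downward. During a request for $d$, the only reference size that can increase is therefore $y_d$, which is at most $B$. This proves the claim.

Define the *movement* of an operation as
$$\sum_e\sum_{x<y_e}|\mu'_e(x)-\mu_e(x)|,$$
using the reference sizes in force before it.

- Correct removes mass $p$ and decreases no other mass. Its movement is at most $2p$.
- Shrink increases $\mu_e(x)$ by at most $\mu_e(x)g_e(x)$. Its movement is at most $2G<1/2$.
- In Erode, a walk that starts at $x$, moves, and ends below $y_e$ must leave the size $\min\{x,y_e\}$. This has probability at most $1-e^{-\theta y_e}\le\theta y_e$. The movement is at most $2\theta\sum_ey_e\le6\theta B$.

The total movement is thus at most $2W+6\theta B\cdot W/A\le4W$.

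Next we count resets. Initially and after each reset, $\mu_e[<y_e]<\varepsilon\le\mu_e[\le y_e]$. A failure of the first condition in (1) therefore requires movement at least $\varepsilon$ on object $e$ since then. A failure of the second requires $\mu_e[\le y_e]$ to fall by at least $\varepsilon/2$. Only a Correct on $e$ can lower this mass, and by at most $p$. The number of resets is at most
$$4W/\varepsilon+2W/\varepsilon=480W .$$

Now compare $u$ at the ends of consecutive requests. If $y_e$ was not reset in between, $u(e,\cdot)$ changes in $\ell_1$ by at most $40$ times the movement on $e$. Otherwise it changes by at most $2$. The total $\ell_1$ change of $u$ is at most $160W+960W=1120W$.

Raising one coordinate of $u$ by $\eta$ raises that coordinate of $w$ by at most $\eta$. It raises no other coordinate of $w$, and does not lower $\|w\|_1$. So the $\ell_1$ change of $w$ is at most twice that of $u$. By Lemma 6, the expected number of removals from all the sets $S_i$ and $S_*$ is at most $6\cdot1120W$.

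A coordinate $z_e$ can increase only if $y_e$ is reset or a cut of $e$ is removed. By Lemma 5, the expected number of misses is at most $480W+6720W=7200W$. With (4), this proves the theorem. □

### A.2 Proof of Theorem 2

In the lower bounds we describe states by their *levels*, the number of layers held of each object.

Let $\ell$ be a vector of levels with total size $B+E$, where $E>0$. Let $\mathcal C$ be a set of $N$ objects with $\ell_d\ge1$, whose top layers $\delta(d,\ell_d)$ have sizes in $[\delta_{\min},\delta_{\max}]$. Suppose that $m=\lceil E/\delta_{\min}\rceil\le N$.

A *round* is the following random request sequence. Form sets
$$\mathcal C=\mathcal C_N\supset\mathcal C_{N-1}\supset\dots\supset\mathcal C_m$$
by deleting one uniformly chosen object at a time, and put $\ell^j=\ell-\mathbf 1_{\mathcal C_j}$. For $j=N,\dots,m$, stage $j$ consists of two sweeps. Each sweep requests $(d,\ell^j_d)$ once for every $d$ with $\ell^j_d\ge1$. The final vector $\ell^m$ fits in the cache and serves every request of the round.

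Lemma 8. *From any initial state, a deterministic online policy has at least $(E/\delta_{\max})(H_N-H_m)$ expected misses in a round. This also holds if it may bypass.*

Proof. For $j>m$, let $X_j$ count the misses in the second sweep of stage $j$ and the first sweep of stage $j-1$. No miss is counted twice. Condition on the requests through stage $j$.

If the second sweep of stage $j$ had a miss, then $X_j\ge1\ge E/(j\delta_{\max})$.

Otherwise the state did not change during that sweep, so it dominates $\ell^j$. Since it fits in the cache, at least $E/\delta_{\max}$ objects $d\in\mathcal C_j$ are held at level exactly $\ell_d-1$. The next deleted object is one of them with probability at least $E/(j\delta_{\max})$. Its request in the next sweep is then a miss, because its level cannot rise before that request.

Thus $\mathbb EX_j\ge E/(j\delta_{\max})$. Summing over $m<j\le N$ proves the lemma. □

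To prove the theorem, first request version 1 of $B$ objects. Between rounds, the offline state will have size exactly $B$ and all levels at most $k$. It therefore contains between $\lceil B/k\rceil$ and $B$ objects.

Obtain $\ell$ from this state by adding an absent object at level $k$, and let $\mathcal C$ consist of $\lceil B/k\rceil$ of the old objects. Then $E=m=k\le N$. In the round, the offline policy misses only on the first request for the new object. It loads exactly the requested version and moves to $\ell^m$, which again has size $B$.

After $T$ rounds, $\mathrm{OPT}\le B+T$. By Lemma 8, every deterministic online policy has at least $Tk(H_{\lceil B/k\rceil}-H_k)$ expected misses. The distribution of requests does not depend on the policy, so averaging gives the same bound for randomized policies. Letting $T\to\infty$ completes the proof. □

### A.3 Proof of Theorem 3

Write $s_v=\sum_{l\le v}l^n$, so that $v^{n+1}/(n+1)\le s_v\le v^{n+1}$. Put $r=B/K^{n+2}\ge1$. By Theorem 1, it suffices to prove
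$$\ln P=O\big(K\ln(er)\big)\qquad\text{and}\qquad R=\Omega\big(K\ln(er)\big).$$

***Counting shapes.*** Let $f(a)=-\ln(1-e^{-a})$. This function is decreasing, and $f(a)\le\ln(1+1/a)$. For every $\lambda>0$, expanding the product as in Lemma 7 gives
$$Pe^{-\lambda B}\le\prod_{v=1}^V(1-e^{-\lambda s_v})^{-1}.$$
Take $\lambda=K/B$. Then $\lambda s_v\ge(v/K)^{n+1}/((n+1)r)$, so
$$\ln P\le K+K\int_0^{V/K}f\Big(\frac{t^{n+1}}{(n+1)r}\Big)\,dt .$$
If $K=V$, the integral is at most
$$\int_0^1\ln\frac{(n+2)r}{t^{n+1}}\,dt=\ln\big((n+2)r\big)+n+1 .$$
If $K<V$, then $r=1$, and the integral over $(0,\infty)$ is a finite constant depending only on $n$. This proves the first bound.

***The lower bound.*** The catalog does not fit in the cache, so $\mathrm{OPT}$ is unbounded and $R\ge1$. This settles the case $B<4^{n+2}$. Otherwise let
$$k=\min\big\{V,\lfloor B^{1/(n+2)}/4\rfloor\big\},$$
so that $K/8\le k\le K$.

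To prepare a round, start from the final vector of the previous round, or from zero for the first round. Set to zero every level that is at most $k/2$. Then add absent objects at level $k$ until the excess $E$ over capacity is at least $s_k$. At that point $E<2s_k$, and fewer than $3B$ objects are in use.

Let $\mathcal C$ consist of all objects present. We may take $\delta_{\min}=(k/2)^n$ and $\delta_{\max}=k^n$, which gives
$$\frac E{\delta_{\max}}\ge\frac k{n+1},\qquad N\ge\frac B{k^{n+1}},\qquad m+1\le2^{n+2}k .$$
Hence $(N+1)/(m+1)\ge B/(2k)^{n+2}\ge4$, and in particular $m\le N$. Since $H_N-H_m\ge\ln\frac{N+1}{m+1}$, Lemma 8 gives at least
$$\frac k{n+1}\ln\frac B{(2k)^{n+2}}$$
expected online misses per round.

For the offline policy, apply Lemma 5 with the sizes of the round's final vector as the target throughout that round. This costs at most one miss per added object. An added object loses at least $k/2$ layers, one at a time, before it is discarded, and each round removes $m$ layers in this way. After $T$ rounds, therefore, $\mathrm{OPT}\le3B+2^{n+3}T$. Letting $T\to\infty$,
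$$R\ge\frac{k}{(n+1)2^{n+3}}\ln\frac B{(2k)^{n+2}} .$$
The logarithm is at least $\max\{\ln4,\ \ln r-(n+2)\ln2\}$, which is $\Omega(\ln(er))$. □

### A.4 Proof of Proposition 4

Lemma 8 allows bypassing, and bypassing can only lower $\mathrm{OPT}$. So the lower bounds persist.

For the upper bound, take $U$ uniform on all of $L_d$, and apply Correct at most once per request, as its first operation.

In Step 1, $\ln(2V)$ becomes $\ln(2V+2)$, which does not affect (4). Property (a) still holds. There is at most one jump per request, and a jump with $c_d\ge x_d^*$ implies $x^*_d<s$, so the offline policy missed on that same request.

Step 2 still gives $z\ge0$ and $\sum_ez_e\le B$. Step 3 bounds the increases of $z$ as before.

A miss at time $t$ with $z_d^{t-1}\ge s$ is charged to an increase of $z_d$, as in Lemma 5. It remains to bound the probability that $z_d^{t-1}<s$. Take $\mu_d$, $y_d$ and $p=\mu_d[<s]$ as they are at the start of request $t$.

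- If $y_d<s$, then $p\ge\varepsilon/2$ by (1), so the probability is at most $1\le160p$.
- Otherwise the event requires a selected cut $(d,i)$ with $y_d-2^i<s$. All the mass that defines such cuts lies below $s$. Since $w\le u$, the probability is at most $80p$.

These events add at most $160W$ expected misses. □
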